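# The Exact Iteration-Complexity of Primal Recovery in Alternating Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a primal solution of a two-block, linearly constrained convex program with one strongly convex block can be recovered from $N$ iterations of an alternating minimization algorithm (AMA). Let $L$ be the Lipschitz constant of the gradient of the smooth dual component, and let $R$ bound the norm of a Lagrange multiplier. The smallest feasibility gap that a deterministic method can guarantee is exactly $LR/S_N$, where $S_N$ is the value of an explicit trigonometric convex program. This gap is at most $\pi LR/N^2$, and the constant $\pi$ is sharp. It is attained by a new AMA that feeds the residual of the running primal average back into the multipliers. The same family of algorithms gives the exact minimax value of the objective residual plus any multiple of the feasibility gap. In contrast, no choice of averaging weights improves the constant $8$ along FISTA, or the constant $4$ along the optimized gradient method.

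**Keywords.** Alternating minimization algorithm · primal solution recovery · weighted averaging · exact minimax complexity · constrained convex optimization

## 1 Introduction

This paper is concerned with the best possible construction of an approximate primal solution of

$$
f^\star:=\min_{x=(u,v)}\big\{f(x):=g(u)+h(v)\ :\ Au+Bv=c,\ u\in\mathcal U,\ v\in\mathcal V\big\}.\tag{1}
$$

Here $g$ and $h$ are proper, closed and convex, $g$ is $\mu_g$-strongly convex, $\mathcal U$ and $\mathcal V$ are closed convex sets, and $c\in\mathbb R^n$. We write $r(x):=Au+Bv-c$ and fix a positive constant $L\ge\|A\|^2/\mu_g$.

Tseng's alternating minimization algorithm [17] is the proximal-gradient method applied to the dual of (1). Its accelerated versions [3, 8] apply FISTA [2] instead. Tran-Dinh [16] attached a weighted primal average $\bar x$ to the accelerated scheme. After $N$ iterations from the zero multiplier, [16, Corollary 1] bounds the objective residual by $\mathcal O(L\|\lambda^\star\|^2/N^2)$ and the feasibility gap by

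$$
\|r(\bar x)\|\le\frac{8L\|\lambda^\star\|}{N(N+1)},
$$

where $\lambda^\star$ is a dual solution. Necoara and Patrascu [13] obtain bounds of the same order for conic programs. In these constructions the multipliers are generated to solve the dual problem, and the primal average is a by-product. We ask what happens when the primal point is the goal:

*If the multipliers and the recovery rule may both be chosen freely, what is the best primal guarantee that $N$ iterations of AMA can give?*

Exact answers are known for dual criteria. The optimized gradient method (OGM) [7, 11] is exactly optimal for the value of a smooth convex function [5], and OptISTA [10] is its composite counterpart. For strongly convex composite objectives, see [18]. Primal information can be extracted from such methods. Grimmer and Wang [9] show that an objective guarantee implies a primal-dual gap guarantee at the same rate, and Burns and Liang [4] build accelerated certificates by averaging.

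When $B=0$, the standard bound on the auxiliary sequence of OGM lowers the constant $8$ above to $4$. This is the best constant for the feasibility gap that we know of. For the norm of a single gradient, which is the feasibility gap without averaging, the lemniscate method [12] has the constant $\varpi^2\approx6.88$. Lower bounds for primal criteria are known up to constant factors in a matrix-vector oracle model [15]. None of these results identifies the minimax value of primal recovery.

**Our contributions.** We answer the question for every $N$.

a) We construct an AMA, indexed by an angle $\vartheta\in(0,\pi/2]$, that solves one $u$-subproblem and one $v$-subproblem per iteration. For $\vartheta=\pi/2$ it guarantees $\|r(\bar x)\|\le\pi L\|\lambda^\star\|/N^2$. For $\cos\vartheta=1/3$ it bounds both the feasibility gap and the absolute objective residual with the constant $3.49$ (Theorem 1 and Corollary 1).

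b) We prove lower bounds for all deterministic methods that match our upper bounds exactly. They cover the feasibility gap and the penalized residual $f(\bar x)-f^\star+\rho\|r(\bar x)\|$ for each $\rho>0$ (Theorem 2). The leading constant of the latter changes regime at $\rho=\sqrt3R$ (Corollary 2).

c) We show that better weights alone cannot achieve this along FISTA or OGM (Proposition 1).

Several of our tools come from earlier work. The upper bound combines the inequalities used in the analysis of OGM [7, 11] with long proximal steps on an auxiliary sequence, as in [1, 10]. The hard instances are primal descriptions of zero-chain functions of the type introduced in [5, 6], and we rotate them by the resisting-oracle argument of [14]. The new ingredients are a second auxiliary sequence that carries the primal residual, the trigonometric weights, and a backward recursion that accommodates the second block at no loss.

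**Paper organization.** Section 2 defines the oracle model and the weights. Section 3 presents the algorithm and its guarantee, and Section 4 proves that this guarantee is optimal. Section 5 derives explicit constants and compares them with those of existing schemes. Section 6 concludes, and the appendix verifies the properties of the weights.

## 2 Primal-dual framework and averaging weights

We first make the question precise. Then we introduce the scalars that govern both the algorithm and the lower bound.

### 2.1 The Lagrange function and the two subproblems

Let $\mathcal X:=\mathcal U\times\mathcal V$ and $\mathcal L(x,\lambda):=f(x)-\langle\lambda,r(x)\rangle$. AMA is built from the subproblems

$$
u^*(\lambda):=\arg\min_{u\in\mathcal U}\{g(u)-\langle\lambda,Au\rangle\},
\qquad
\min_{v\in\mathcal V}\Big\{h(v)-\langle\lambda,Bv\rangle+\frac\eta2\|Au+Bv-c\|^2\Big\}.\tag{2}
$$

The first one evaluates the *sharp-operator* of [16] at $A^T\lambda$. The following assumption is in force throughout.

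**Assumption A.1.** The function $\mathcal L$ has a saddle point $(x^\star,\lambda^\star)$ on $\mathcal X\times\mathbb R^n$, with $x^\star=(u^\star,v^\star)$ and $f(x^\star)$ finite. The second problem in (2) has a solution for all $u$, $\lambda$ and $\eta>0$.

The second requirement holds, for example, if $\mathcal V$ is bounded or $B$ is injective. The saddle point inequality gives

$$
f(x)-f^\star\ge-\|\lambda^\star\|\,\|r(x)\|\qquad(x\in\mathcal X).\tag{3}
$$

We take $0$ as the initial multiplier. To start from $\lambda^0$, replace $f$ by $\mathcal L(\cdot,\lambda^0)$ and $\lambda^\star$ by $\lambda^\star-\lambda^0$.

### 2.2 The minimax values

Let $\mathcal P(L,R)$ be the class of problems (1), in all dimensions, with $\|A\|^2/\mu_g\le L$ and a saddle point satisfying $\|\lambda^\star\|\le R$, where $R>0$.

**Definition 1.** An *$N$-step method* is a deterministic procedure that knows $A,B,c,h,\mathcal V,\mu_g,L,R$. It learns about $(g,\mathcal U)$ only by choosing $N$ multipliers $\lambda$ adaptively and observing $u^*(\lambda)$ and $g(u^*(\lambda))$. On every problem in $\mathcal P(L,R)$ it must return a point $\bar x\in\mathcal X\cap\operatorname{dom}f$. For $\rho>0$ we set

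$$
\mathcal F_N:=\inf\sup\|r(\bar x)\|,\qquad
\mathcal E_N(\rho):=\inf\sup\big\{f(\bar x)-f^\star+\rho\|r(\bar x)\|\big\}.
$$

The infima are over $N$-step methods and the suprema are over $\mathcal P(L,R)$.

A method may solve any number of $v$-subproblems, and its output need not be an average. By (3), when $\rho>R$ the penalized residual controls both $|f(\bar x)-f^\star|$ and $\|r(\bar x)\|$, the two criteria used in [16].

Multiplying $f$ by $L$ changes $(L,R,\rho)$ into $(1,LR,L\rho)$ and multiplies all multipliers by $L$. We therefore state the results for general $L$ and prove them for $L=1$.

### 2.3 The weights

Fix $N\ge1$ and $\vartheta\in(0,\pi/2]$, and put $\sigma:=\cot\vartheta\ge0$. Define

$$
S=S_N(\vartheta):=\min_{0<\psi_1<\dots<\psi_{N+1}=\vartheta}\ \frac12\sum_{k=1}^N\big[\cot\psi_k+\cot(\psi_{k+1}-\psi_k)\big],
\qquad S':=S-\sigma.\tag{4}
$$

We abbreviate $S_N:=S_N(\pi/2)$. For instance, $S_1=1$ and $S_2\approx2.868$. With the minimizing angles, set for $1\le k\le N$

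$$
\ell_k:=\frac{\sin\psi_{k+1}}{\sin(\psi_{k+1}-\psi_k)},\quad
b_k:=\frac{\ell_k\sin(\vartheta-\psi_k)}{\sin\vartheta},\quad
w_k:=\frac{\ell_k\cos(\vartheta-\psi_k)}{\sin\vartheta},\quad
\alpha_k:=\frac{b_k^2+w_k^2}{2}.\tag{5}
$$

These numbers are positive, and we put $\alpha_0:=0$. The lower bound will use

$$
F_k:=\sin^2\vartheta\,(\cot\psi_k-\cot\vartheta),\qquad \nu_k:=F_k-F_{k+1}>0 .
$$

Note that $F_{N+1}=0$. The next lemma, proved in the appendix, contains all that we need about these sequences.

**Lemma 1.** *Problem (4) has a unique minimizer, which depends continuously on $\vartheta\in(0,\pi/2)$. For $1\le k\le N$,*

$$
\csc^2(\psi_{k+1}-\psi_k)=\sum_{j=1}^k\csc^2\psi_j,\tag{6}
$$

$$
\alpha_k-\alpha_{k-1}=b_k+\sigma w_k,\qquad \nu_kb_k=F_k,\qquad \nu_kw_k=1+\sigma F_k.\tag{7}
$$

*Moreover, $w_N>\sigma$ and $S=\sum_kw_k=\sum_k\nu_k\alpha_k$. With $H_N:=\sum_{k=1}^N1/k$, we have*

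$$
N^2\le2\vartheta S'\le2\vartheta S\le(N+1)(N+H_N).\tag{8}
$$

Equation (6) determines $\psi_2,\psi_3,\dots$ as increasing functions of $\psi_1$, as long as they stay below $\pi/2$. The angles can therefore be computed by bisection on $\psi_1$, with $\mathcal O(N)$ scalar operations per trial.

## 3 The optimized primal-dual alternating minimization algorithm

We average the $u$-iterates with the weights $w_k$. For the $v$-iterates we use

$$
w_k':=w_k\quad(k<N),\qquad w_N':=w_N-\sigma .
$$

These weights are positive and sum to $S'$.

The parameters of the $v$-subproblems come from a backward recursion. Start with $\beta_N=p_{N+1}=q_{N+1}=0$ and, for $k=N,\dots,1$, set

$$
\begin{gathered}
\kappa_k:=b_k+\frac{\sigma S}{S'}w_k'+\beta_k,\qquad
p_k:=\frac{b_k+\beta_kp_{k+1}}{\kappa_k},\qquad
q_k:=\frac{w_k'+\beta_kq_{k+1}}{\kappa_k},\\
\eta_k:=p_kb_k+q_kw_k,\qquad \beta_{k-1}:=\frac{\alpha_{k-1}}{\eta_k}.
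\end{gathered}\tag{9}
$$

By induction, $\kappa_k,p_k,q_k,\eta_k>0$ and $\beta_{k-1}\ge0$. Also $\beta_0=0$.

---

**Algorithm 1** (*Optimized primal-dual alternating minimization algorithm*)

**Initialization:**

1. Choose $N\ge1$ and $\vartheta\in(0,\pi/2]$, and compute (4), (5) and (9). Set $\tilde\lambda^0=z^0=y^0:=0$.

**For** $k:=1$ **to** $N$ **do**

2. Set $\hat\lambda^k:=\alpha_k^{-1}\big(\alpha_{k-1}\tilde\lambda^{k-1}+b_kz^{k-1}+w_ky^{k-1}\big)$ and compute $u^k:=u^*(\hat\lambda^k)$.

3. Compute
$$v^k\in\arg\min_{v\in\mathcal V}\Big\{h(v)-\langle p_kz^{k-1}+q_ky^{k-1},Bv\rangle+\frac{\eta_k}{2L}\|Au^k+Bv-c\|^2\Big\}.$$

4. With $r^k:=Au^k+Bv^k-c$, update
$$\tilde\lambda^k:=\hat\lambda^k-\frac1Lr^k,\qquad z^k:=z^{k-1}-\frac{b_k}Lr^k,\qquad y^k:=y^{k-1}-\frac{w_k}Lr^k.$$

**Output:** $\bar x:=(\bar u,\bar v)$, where $\bar u:=\frac1S\sum_{k=1}^Nw_ku^k$ and $\bar v:=\frac1{S'}\sum_{k=1}^Nw_k'v^k$.

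---

The vector $y^k$ is a multiple of the constraint residual of the $w$-weighted average of the first $k$ primal iterates. Steps 2 and 3 use it alongside the dual auxiliary sequence $z^k$, which has different weights. The algorithm needs neither $R$ nor $\|B\|$, and it does not make the additional call to the sharp-operator of $h$ used in [16].

**Theorem 1.** *The output of Algorithm 1 lies in $\mathcal X\cap\operatorname{dom}f$ and satisfies*

$$
\sigma\big(f(\bar x)-f^\star\big)+\frac{S'}{2L}\|r(\bar x)\|^2\le\frac{L\|\lambda^\star\|^2}{2S}.\tag{10}
$$

*In particular, for $\vartheta=\pi/2$,*

$$
\|r(\bar x)\|\le\frac{L\|\lambda^\star\|}{S_N}\le\frac{\pi L\|\lambda^\star\|}{N^2}.\tag{11}
$$

*Proof.* The first claim follows from convexity. Let $L=1$ and define

$$
a^k:=A(u^k-u^\star),\quad s^k:=B(v^k-v^\star),\quad \xi^k:=\hat\lambda^k-a^k,\quad \lambda^k:=p_kz^k+q_ky^k .
$$

Then $r^k=a^k+s^k$ and $\xi^k=\tilde\lambda^k+s^k$. By Step 4,

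$$
\lambda^k=p_kz^{k-1}+q_ky^{k-1}-\eta_kr^k.\tag{12}
$$

We use the convention $\xi^0=s^0=r^{N+1}=\lambda^{N+1}=0$.

Since $\|A\|^2\le\mu_g$, the functions

$$
\tilde g(u):=g(u)-g(u^\star)-\tfrac12\|A(u-u^\star)\|^2,\qquad \tilde h(v):=h(v)-h(v^\star)
$$

are convex. Introduce

$$
\Phi(\xi):=\sup_{u\in\mathcal U}\{\langle\xi,A(u-u^\star)\rangle-\tilde g(u)\},\qquad
\Psi(\lambda):=\sup_{v\in\mathcal V}\{\langle\lambda,B(v-v^\star)\rangle-\tilde h(v)\}.
$$

Both functions are convex. They are nonnegative, as one sees by taking $u=u^\star$ and $v=v^\star$.

A minimizer of the sum of a convex function and a differentiable one remains a minimizer when the differentiable term is linearized at that point. Hence the suprema defining $\Phi(\xi^k)$ and $\Phi(\lambda^\star)$ are attained at $u^k$ and $u^\star$. By (12), those defining $\Psi(\lambda^k)$ and $\Psi(\lambda^\star)$ are attained at $v^k$ and $v^\star$. Thus $\Phi(\lambda^\star)=\Psi(\lambda^\star)=0$. Writing $\Phi_k:=\Phi(\xi^k)$ and $\Psi_k:=\Psi(\lambda^k)$ for $1\le k\le N$, we also obtain

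$$
a^k\in\partial\Phi(\xi^k),\quad \langle a^k,\xi^k\rangle=\Phi_k+\tilde g(u^k),\qquad
s^k\in\partial\Psi(\lambda^k),\quad \langle s^k,\lambda^k\rangle=\Psi_k+\tilde h(v^k).\tag{13}
$$

We put $\Phi_0=\Psi_{N+1}:=0$. These two values only occur with zero coefficients.

*The $u$-block.* By (7),

$$
\alpha_k\xi^k-\alpha_{k-1}\xi^{k-1}-b_k\lambda^\star=\alpha_{k-1}(\xi^k-\xi^{k-1})+b_k(\xi^k-\lambda^\star)+\sigma w_k\xi^k .
$$

By (13), the inner product of this vector with $a^k$ is at least

$$
\alpha_{k-1}(\Phi_k-\Phi_{k-1})+b_k\Phi_k+\sigma w_k\big(\Phi_k+\tilde g(u^k)\big)=\alpha_k\Phi_k-\alpha_{k-1}\Phi_{k-1}+\sigma w_k\tilde g(u^k).
$$

Summing over $k$ and using $\Phi_N\ge0$ and Jensen's inequality, we get

$$
I_u:=\sum_{k=1}^N\langle a^k,\alpha_k\xi^k-\alpha_{k-1}\xi^{k-1}-b_k\lambda^\star\rangle\ge\sigma S\,\tilde g(\bar u).\tag{14}
$$

*The $v$-block.* The recursion (9), together with (12) at the index $k+1$ when $k<N$, gives

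$$
\kappa_k\lambda^k-\beta_k\lambda^{k+1}=b_kz^k+w_k'y^k+\alpha_kr^{k+1}\qquad(1\le k\le N).
$$

Therefore

$$
b_k(z^k-\lambda^\star)+w_k'y^k+\alpha_kr^{k+1}=b_k(\lambda^k-\lambda^\star)+\frac{\sigma S}{S'}w_k'\lambda^k+\beta_k(\lambda^k-\lambda^{k+1}).
$$

By (13), the inner product of this vector with $s^k$ is at least

$$
\kappa_k\Psi_k-\beta_k\Psi_{k+1}+\frac{\sigma S}{S'}w_k'\tilde h(v^k).
$$

After summation, $\Psi_k$ has the coefficient $\kappa_k-\beta_{k-1}$. This coefficient is nonnegative, because (9) and (7) give

$$
\kappa_k\eta_k\ge b_k^2+w_kw_k'\ge2\alpha_k-\sigma w_k\ge\alpha_{k-1}=\beta_{k-1}\eta_k .
$$

Since $\Psi_k\ge0$, Jensen's inequality yields

$$
I_v:=\sum_{k=1}^N\langle s^k,b_k(z^k-\lambda^\star)+w_k'y^k+\alpha_kr^{k+1}\rangle\ge\sigma S\,\tilde h(\bar v).\tag{15}
$$

*Combining the blocks.* Put

$$
E_k:=\tfrac12\|z^k-\lambda^\star\|^2+\tfrac12\|y^k\|^2,\qquad m^k:=b_k(z^k-\lambda^\star)+w_ky^k .
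$$

Steps 2 and 4 and the relation $b_k^2+w_k^2=2\alpha_k$ imply

$$
E_{k-1}-E_k=\langle r^k,m^k+\alpha_kr^k\rangle,\qquad
\alpha_k\tilde\lambda^k-\alpha_{k-1}\tilde\lambda^{k-1}-b_k\lambda^\star=m^k+\alpha_kr^k .
$$

Let $T:=\sum_k\langle s^k,\alpha_ks^k-\alpha_{k-1}s^{k-1}\rangle$. Substituting $a^k=r^k-s^k$ and $\xi^k=\tilde\lambda^k+s^k$ into $I_u$, we find

$$
\begin{aligned}
I_u&=\sum_{k=1}^N\langle r^k-s^k,\ m^k+\alpha_kr^k+\alpha_ks^k-\alpha_{k-1}s^{k-1}\rangle\\
&=E_0-E_N-\sum_{k=1}^N\langle s^k,m^k+\alpha_kr^{k+1}\rangle-T\\
&=E_0-E_N-I_v-\sigma\langle s^N,y^N\rangle-T .
\end{aligned}\tag{16}
$$

Let $\bar a:=A(\bar u-u^\star)$ and $\bar s:=B(\bar v-v^\star)$, so that $r(\bar x)=\bar a+\bar s$. We use $2\langle s^k,s^{k-1}\rangle\le\|s^k\|^2+\|s^{k-1}\|^2$, then (7), and then Jensen's inequality, to get

$$
T\ge\frac12\sum_{k=1}^N(\alpha_k-\alpha_{k-1})\|s^k\|^2\ge\frac\sigma2\sum_{k=1}^Nw_k\|s^k\|^2\ge\frac{\sigma S'}2\|\bar s\|^2+\frac{\sigma^2}2\|s^N\|^2 .
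$$

Since $y^N+\sigma s^N=-(S\bar a+S'\bar s)$ and $S=S'+\sigma$, it follows that

$$
E_N+\sigma\langle s^N,y^N\rangle+T\ge\frac12\|S\bar a+S'\bar s\|^2+\frac{\sigma S'}2\|\bar s\|^2=\frac{SS'}2\|r(\bar x)\|^2+\frac{\sigma S}2\|\bar a\|^2 .
$$

Inserting this estimate, (14) and (15) into (16) gives

$$
\sigma S\Big[\tilde g(\bar u)+\tfrac12\|\bar a\|^2+\tilde h(\bar v)\Big]+\frac{SS'}2\|r(\bar x)\|^2\le E_0=\frac12\|\lambda^\star\|^2 .
$$

The bracket equals $f(\bar x)-f^\star$, which proves (10). For $\vartheta=\pi/2$ we have $\sigma=0$ and $S'=S$, so (11) follows from (10) and (8). $\square$

At $\vartheta=\pi/2$, estimate (10) gives no upper bound on the objective. Every smaller angle controls both criteria.

**Corollary 1.** *For $0<\vartheta<\pi/2$, the output of Algorithm 1 satisfies*

$$
\|r(\bar x)\|\le2\vartheta\cot\frac\vartheta2\cdot\frac{L\|\lambda^\star\|}{N^2},\qquad
|f(\bar x)-f^\star|\le\vartheta\max\Big\{\tan\vartheta,\,2\cot\frac\vartheta2\Big\}\frac{L\|\lambda^\star\|^2}{N^2}.
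$$

*The first constant decreases from $4$ to $\pi$ as $\vartheta$ increases. For $\cos\vartheta=1/3$, both constants equal $2\sqrt2\arccos(1/3)<3.49$.*

*Proof.* Let $L=1$. By (3) and (10),

$$
S'\|r(\bar x)\|^2-2\sigma\|\lambda^\star\|\|r(\bar x)\|\le\|\lambda^\star\|^2/S .
$$

As $S'\le S$, this gives

$$
S'\|r(\bar x)\|\le\big(\sigma+\sqrt{\sigma^2+1}\big)\|\lambda^\star\|=\cot(\vartheta/2)\|\lambda^\star\|.
$$

Estimate (10) also gives $f(\bar x)-f^\star\le\|\lambda^\star\|^2/(2\sigma S)$. Now apply (8), and use (3) to bound $f(\bar x)-f^\star$ from below. $\square$

**Remark 1.** The following heuristic, which no proof uses, explains the constant $\pi$. For $\sigma=0$, the continuous analogue of (5) and (7) is $\dot\alpha^2+w^2=2\alpha$. With $\alpha=\ell^2/2$, the total weight becomes $\int_0^N\ell\,(1-\dot\ell^2)^{1/2}\,dt$. This is the area under a curve of length $N$ that starts on the horizontal axis. Maximizing it is Dido's problem, whose solution is a quarter disc of area $N^2/\pi$.

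## 4 The matching lower bound

In our hard instances, the first subproblem in (2) is a projection onto a simplex. Each call reveals at most one new vertex, and the only feasible vertex stays hidden. For $\tau\in\mathbb R^N$ write $\|\tau\|_\nu^2:=\sum_k\nu_k\tau_k^2$. Lemma 1 gives

$$
\|b\|_\nu^2+\|w\|_\nu^2=2S,\qquad \|w\|_\nu^2=S+\sigma\sum_{k=1}^NF_kw_k .\tag{17}
$$

**Lemma 2.** *Let $L=1$ and $\vartheta\in(0,\pi/2]$, and let $\omega>0$ satisfy $\omega\|b\|_\nu<R$. For every $N$-step method and every sufficiently small $\epsilon>0$, there are a problem in $\mathcal P(1,R)$ and a probability vector $\tau\in\mathbb R^N$ such that the output of the method satisfies*

$$
\|r(\bar x)\|=\omega\|\tau\|_\nu,\qquad
f(\bar x)-f^\star=\omega^2\Big(\frac12\|\tau\|_\nu^2-\sum_{k=1}^NF_k\tau_k-\frac32\epsilon^2\Big).\tag{18}
$$

*Proof.* Let $n=2N$ and $u\in\mathbb R^n\times\mathbb R$, and let $A$ be the projection onto $\mathbb R^n$. Take $B=0$, $c=0$, $h=0$ and $\mathcal V=\{0\}$. Given orthonormal vectors $e_1,\dots,e_N\in\mathbb R^n$ and a sign, define

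$$
\zeta_k:=(\omega\sqrt{\nu_k}\,e_k,0),\qquad u^\star:=(0,\pm\omega\epsilon),\qquad
\lambda^\star:=-\omega\sum_{k=1}^N\frac{F_k+2\epsilon^2}{\sqrt{\nu_k}}\,e_k,
$$

$$
\mathcal U:=\operatorname{conv}\{\zeta_1,\dots,\zeta_N,u^\star\},\qquad
g(u):=\tfrac12\|u-u^\star\|^2+\langle\lambda^\star,Au\rangle .
$$

Then $((u^\star,0),\lambda^\star)$ is a saddle point and $f^\star=0$. By (7), $\|\lambda^\star\|\to\omega\|b\|_\nu$ as $\epsilon\to0$. So the problem belongs to $\mathcal P(1,R)$ for small $\epsilon$.

Each $u\in\mathcal U$ can be written as $u=\sum_k\tau_k\zeta_k+(1-|\tau|)u^\star$, where $\tau\ge0$ and $|\tau|:=\sum_k\tau_k\le1$. In these coordinates,

$$
\|Au\|=\omega\|\tau\|_\nu,\qquad
g(u)=\omega^2\Big(\frac12\|\tau\|_\nu^2+\frac{\epsilon^2}2|\tau|^2-\sum_{k=1}^N(F_k+2\epsilon^2)\tau_k\Big).\tag{19}
$$

We claim that

$$
\lambda\perp e_k,\dots,e_N\quad\Longrightarrow\quad u^*(\lambda)\in\mathcal U_k:=\operatorname{conv}\{\zeta_1,\dots,\zeta_k\}.\tag{20}
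$$

Let $\chi(\tau):=\omega^{-2}[g(u)-\langle\lambda,Au\rangle]$. Let $\tau$ minimize $\chi$ over the face $\mathcal U_k$, and put $m:=\langle\nabla\chi(\tau),\tau\rangle$. Optimality on this face gives $\partial_j\chi(\tau)\ge m$ for $j\le k$. Since $|\tau|=1$, we have

$$
\partial_j\chi(\tau)=\nu_j\tau_j-F_j-\epsilon^2\qquad(j\ge k).
$$

Taking $j=k$ yields $m\le\nu_k-F_k-\epsilon^2=-F_{k+1}-\epsilon^2$. For $j>k$ we then get $\partial_j\chi(\tau)=-F_j-\epsilon^2\ge m$.

The derivative of $\chi$ toward the vertex $\zeta_j$ is $\partial_j\chi(\tau)-m\ge0$. Its derivative toward $u^\star$ is $-m\ge\epsilon^2>0$. Hence $\tau$ minimizes $\chi$ over all of $\mathcal U$, which proves (20).

We now run the method and choose the vectors $e_k$ as it proceeds. When it submits its $k$-th multiplier, we choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all $k$ multipliers submitted so far. This is possible because $2k-1<n$. We answer with the minimizer over $\mathcal U_k$ and its $g$-value. By (19), this answer depends neither on $e_{k+1},\dots,e_N$ nor on the sign in $u^\star$.

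By (20), all the answers are correct for the final vectors $e_1,\dots,e_N$ and for both signs. The method therefore returns the same $\bar u$ on both problems, and $\bar u$ must lie in both simplices. Their intersection is $\mathcal U_N$, where $|\tau|=1$. Now (18) follows from (19). $\square$

**Theorem 2.** *For all $N\ge1$ and $L,R,\rho>0$,*

$$
\mathcal F_N=\frac{LR}{S_N},\qquad
\mathcal E_N(\rho)=\frac L2\inf_{0<\vartheta<\pi/2}\left\{\frac{R^2\tan\vartheta}{S_N(\vartheta)}+\frac{\rho^2\cot\vartheta}{S_N(\vartheta)-\cot\vartheta}\right\}.\tag{21}
$$

*Algorithm 1 with $\vartheta=\pi/2$ attains $\mathcal F_N$. The infimum over $\vartheta$ of its worst-case penalized residual equals $\mathcal E_N(\rho)$.*

*Proof.* Let $L=1$.

*The feasibility gap.* The upper bound is (11). For the lower bound take $\vartheta=\pi/2$. Then $\nu_kw_k=1$, and (17) gives $\|b\|_\nu^2=\|w\|_\nu^2=S_N$. Every probability vector $\tau$ satisfies

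$$
1=\sum_k\nu_kw_k\tau_k\le\sqrt{S_N}\,\|\tau\|_\nu .
$$

Lemma 2 thus gives $\mathcal F_N\ge\omega/\sqrt{S_N}$ for every $\omega<R/\sqrt{S_N}$. Hence $\mathcal F_N\ge R/S_N$.

*The penalized residual.* For $\vartheta<\pi/2$ put

$$
M(\vartheta):=\frac{R^2}{2\sigma S}+\frac{\sigma\rho^2}{2S'} .
$$

Young's inequality gives $\rho\|r(\bar x)\|\le\frac{S'}{2\sigma}\|r(\bar x)\|^2+\frac{\sigma\rho^2}{2S'}$. By (10), the penalized residual of Algorithm 1 is therefore at most $M(\vartheta)$. It remains to prove $\mathcal E_N(\rho)\ge\inf M$.

For a given $\vartheta$, set

$$
\omega:=\frac{\rho\,\sigma S}{S'\|w\|_\nu},\qquad R_\vartheta:=\omega\|b\|_\nu,\qquad
K(\tau):=\frac12\|\tau\|_\nu^2-\sum_{k=1}^NF_k\tau_k+\frac\rho\omega\|\tau\|_\nu .
$$

The function $K$ is convex. At the probability vector $\bar\tau:=w/S$, relation (7) gives

$$
\partial_kK(\bar\tau)=\frac{\nu_kw_k}{S}\Big(1+\frac{S'}\sigma\Big)-F_k=\frac1\sigma\qquad(1\le k\le N).
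$$

These derivatives are all equal, so $\bar\tau$ minimizes $K$ over probability vectors. Using both identities in (17), we compute

$$
K(\bar\tau)=\frac{\|w\|_\nu^2}{2S^2}-\frac{\|w\|_\nu^2-S}{\sigma S}+\frac{S'\|w\|_\nu^2}{\sigma S^2}
=\frac1\sigma-\frac{\|w\|_\nu^2}{2S^2}
=\frac{\|b\|_\nu^2}{2\sigma S}+\frac{S'\|w\|_\nu^2}{2\sigma S^2}.
$$

Whenever $R_\vartheta<R$, Lemma 2 with $\epsilon\to0$ now shows that

$$
\mathcal E_N(\rho)\ge\omega^2K(\bar\tau)=\frac{R_\vartheta^2}{2\sigma S}+\frac{\sigma\rho^2}{2S'}\ge\inf M-\frac{R^2-R_\vartheta^2}{2\sigma S}.\tag{22}
$$

By (17) we have $\|b\|_\nu\le\|w\|_\nu$, so $R_\vartheta\le\rho\sigma(1+\sigma/S')$. By (8), this tends to $0$ as $\vartheta\to\pi/2$. The set $\Theta:=\{\vartheta\in(0,\pi/2):R_\vartheta<R\}$ is therefore nonempty.

Let $\vartheta$ tend to $\vartheta_0:=\inf\Theta$ within $\Theta$. If $\vartheta_0>0$, then $R_\vartheta\to R$, because $R_\vartheta$ is continuous and is at least $R$ to the left of $\vartheta_0$. If $\vartheta_0=0$, then $\sigma S\to\infty$. In both cases the last term of (22) tends to $0$. $\square$

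**Remark 2.** Theorem 2 remains true if the class is restricted by the Slater condition assumed in [16]. In the proof of Lemma 2, the derivative toward $u^\star$ is strictly positive at each of the $N$ answers. We may therefore replace $\mathcal U$ by the convex hull of $\mathcal U$ and a sufficiently small ball around $u^\star$. This changes neither the answers, nor the saddle point, nor the intersection of the two sets.

## 5 Explicit constants and comparison with existing schemes

We first rewrite Theorem 2 without reference to (4).

**Corollary 2.** *Let $C(R,\rho):=\inf_{0<\vartheta<\pi/2}\vartheta\,(R^2\tan\vartheta+\rho^2\cot\vartheta)$. Then*

$$
\frac{\pi LR}{(N+1)(N+H_N)}\le\mathcal F_N\le\frac{\pi LR}{N^2},\qquad
\frac{L\,C(R,\rho)}{(N+1)(N+H_N)}\le\mathcal E_N(\rho)\le\frac{L\,C(R,\rho)}{N^2}.
$$

*Consequently, $(1+o(1))\sqrt{\pi LR/\epsilon}$ iterations are necessary and sufficient to guarantee a feasibility gap of at most $\epsilon$, as $\epsilon\to0$. Moreover, $C(R,\rho)=\rho^2$ if $\rho\le\sqrt3R$, and $C(R,\rho)<\min\{\rho^2,\pi\rho R\}$ otherwise.*

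*Proof.* The displayed bounds follow from (21) and (8). Near $\vartheta=0$, the expression defining $C$ equals

$$
\rho^2+(R^2-\rho^2/3)\vartheta^2+\mathcal O(\vartheta^4).
$$

Hence $C\le\rho^2$, with strict inequality if $\rho>\sqrt3R$. The choice $\tan\vartheta=\rho/R$ gives $C<\pi\rho R$.

Finally, $\arctan t\ge3t/(3+t^2)$ for $t\ge0$, since the difference vanishes at $0$ and has derivative $4t^4/[(1+t^2)(3+t^2)^2]$. Equivalently, $\vartheta(\tan\vartheta+3\cot\vartheta)\ge3$. This gives $C\ge\rho^2$ when $R^2\ge\rho^2/3$. $\square$

Next we show that the multipliers of the existing accelerated schemes have to be changed to reach these bounds. Let $t_1:=1$, and let $t_{k+1}>0$ solve $t_{k+1}^2-t_{k+1}=t_k^2$. Then $\sum_{k\le N}t_k=t_N^2\sim N^2/4$. For $B=0$, consider the scheme that starts from $\hat\lambda^1=\tilde\lambda^0=0$ and iterates

$$
\begin{gathered}
u^k:=u^*(\hat\lambda^k),\qquad \tilde\lambda^k:=\hat\lambda^k-\frac1L(Au^k-c),\\
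\hat\lambda^{k+1}:=\tilde\lambda^k+\frac{t_k-1}{t_{k+1}}(\tilde\lambda^k-\tilde\lambda^{k-1})+\iota\,\frac{t_k}{t_{k+1}}(\tilde\lambda^k-\hat\lambda^k).
\end{gathered}\tag{23}
$$

For $\iota=0$ this is FISTA on the dual, on which the accelerated AMA of [8, 16] is based. For $\iota=1$ it is OGM on the dual.

**Proposition 1.** *For each $N$ and each $\iota\in\{0,1\}$, there is a one-dimensional problem in $\mathcal P(L,R)$ on which every weighted average of the iterates $u^1,\dots,u^N$ of (23) has feasibility gap*

$$
\frac{2LR}{t_N^2+N}\sim\frac{8LR}{N^2}\quad(\iota=0),\qquad\qquad
\frac{LR}{t_N^2}\sim\frac{4LR}{N^2}\quad(\iota=1).
$$

*Proof.* Let $L=1$ and let $\delta$ be the stated value. Take $A=1$, $c=0$, $\mathcal U=[-\delta,\delta]$ and $g(u)=\frac12u^2+Ru$, with a trivial $v$-block. The negative dual function is a Huber function, the standard test case of [7, 11]. We have $\lambda^\star=R$, and $u^*(\lambda)=-\delta$ whenever $\lambda+\delta\le R$.

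Define $j_1:=1$ and

$$
j_{k+1}:=1+\frac{(t_k-1)j_k+\iota t_k}{t_{k+1}} .
$$

By induction, $0<j_k\le(t_k+1)/2$ if $\iota=0$, and $j_k=t_k$ if $\iota=1$. In both cases $\delta\sum_{k\le N}j_k\le R$.

If $k\le N$ and $u^1=\dots=u^{k-1}=-\delta$, then (23) gives $\hat\lambda^k+\delta=\delta\sum_{i\le k}j_i\le R$. Hence $u^k=-\delta$. All $N$ iterates, and therefore all their averages, equal $-\delta$. $\square$

Thus the leading constant $8$ in [16] is the best possible for its dual trajectory.

**Remark 3.** Theorem 2 also has a meaning in unconstrained optimization. Let $\varphi$ be convex, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$. Take $g=\varphi^*$, $\mathcal U=\mathbb R^n$, $A=I$, $B=0$ and $c=0$, so that $r^k=\nabla\varphi(\hat\lambda^k)$. Algorithm 1 then finds a convex combination of $N$ gradients of $\varphi$ with norm at most $LR/S_N$. No deterministic first-order method can guarantee less, because every gradient observed in the proof of Lemma 2 lies in $A\,\mathcal U_N$.

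## 6 Concluding remarks

We have computed the minimax error of primal recovery in AMA for every number of iterations, both for the feasibility gap and for each penalized objective residual. One set of angles yields the algorithm and the hard instance. The hard instance has $B=0$, while the algorithm handles arbitrary $B$, $h$ and $\mathcal V$. So the second block, which need not be strongly convex, costs nothing in the worst case.

Algorithm 1 needs $N$ and $L$ in advance, and our lower bound concerns deterministic methods with $n\ge2N$ constraints. For $B=0$, OGM attains the constant $4$ without knowing $N$. We do not know whether a method that ignores the horizon can attain a smaller constant.

## Appendix: The proof of Lemma 1

Write $\Delta_k:=\psi_{k+1}-\psi_k$. On $(0,\pi/2)$, the cotangent and its second derivative are positive. The objective in (4) therefore has a positive definite Hessian in $(\psi_1,\dots,\psi_N)$, and it tends to $+\infty$ at the boundary of its domain. So it has a unique minimizer, which is continuous in $\vartheta$ by the implicit function theorem. The stationarity conditions are

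$$
\csc^2\Delta_1=\csc^2\psi_1,\qquad \csc^2\Delta_k=\csc^2\psi_k+\csc^2\Delta_{k-1}\quad(2\le k\le N).
$$

They are equivalent to (6).

Since $\ell_k=\cos\psi_k+\sin\psi_k\cot\Delta_k$, stationarity gives, with $\ell_0:=0$,

$$
\ell_k^2-2\ell_k\cos\psi_k=\sin^2\psi_k\,(\csc^2\Delta_k-\csc^2\psi_k)=\ell_{k-1}^2 .\tag{24}
$$

The definitions and the addition formulas give

$$
\alpha_k=\frac{\ell_k^2}{2\sin^2\vartheta},\qquad
b_k+\sigma w_k=\frac{\ell_k\cos\psi_k}{\sin^2\vartheta},\qquad
w_k-\sigma b_k=\frac{\ell_k\sin\psi_k}{\sin^2\vartheta},
$$

$$
F_k=\frac{\sin\vartheta\,\sin(\vartheta-\psi_k)}{\sin\psi_k},\qquad
\nu_k=\frac{\sin^2\vartheta}{\ell_k\sin\psi_k}.
$$

The first two formulas and (24) yield $\alpha_k-\alpha_{k-1}=b_k+\sigma w_k$. The other three yield $\nu_kb_k=F_k$ and $\nu_k(w_k-\sigma b_k)=1$. This proves (7). As $F_N=\nu_N$, we also get $w_N=\sigma+1/\nu_N>\sigma$.

Next,

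$$
\nu_k\alpha_k=\frac{\ell_k}{2\sin\psi_k}=\frac12(\cot\psi_k+\cot\Delta_k),
$$

so $\sum_k\nu_k\alpha_k=S$. Summation by parts and (7) give

$$
S=\sum_{k=1}^NF_k(\alpha_k-\alpha_{k-1})=\sum_{k=1}^N\big[\nu_kb_k^2+(\nu_kw_k-1)w_k\big]=2S-\sum_{k=1}^Nw_k .
$$

Hence $\sum_kw_k=S$.

It remains to prove (8). For the upper bound, evaluate (4) at $\psi_k=k\vartheta/(N+1)$ and use $\cot x\le1/x$.

For the lower bound, note that the $N+1$ numbers $\psi_1,\Delta_1,\dots,\Delta_N$ sum to $\vartheta$. Apply Jensen's inequality to their cotangents and drop the remaining terms of (4), which are nonnegative. Since $x\cot x\ge\cos x\ge1-x^2/2$ on $(0,\pi/2]$, we obtain

$$
2\vartheta S\ge(N+1)\,\vartheta\cot\frac{\vartheta}{N+1}\ge(N+1)^2-\frac{\vartheta^2}2 .
$$

Finally, $\vartheta\sigma=\vartheta\cot\vartheta\le1-\vartheta^2/3$. Therefore $2\vartheta S'\ge(N+1)^2-2\ge N^2$. $\square$
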